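\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\vf}{\mathfrak{X}}
\newcommand{\innervf}[2]{\langle\!\langle #1,#2 \rangle\!\rangle}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{A Short Proof of the Gradient-Field Embedding Theorem\\ on Manifolds of Bounded Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hartmann, Li and Mio proved that, at every scale, the gradient of the heat kernel embeds a Riemannian manifold of bounded geometry in its Hilbert space of square-integrable vector fields. We give a short proof that treats compact and non-compact manifolds together and uses no Gaussian or on-diagonal heat kernel bounds. Applying a spectral cut-off to an explicit test function shows that the map is bi-Lipschitz for the truncated geodesic distance $\min\{d_g,1\}$. Injectivity, the immersion property, continuity of the inverse, and properness all follow from this one estimate.

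\bigskip
\noindent
{\em Keywords:} Heat kernel embedding, vector fields, bounded geometry, bi-Lipschitz maps, principal component analysis.

\medskip
\noindent
{\em 2020 Mathematics Subject Classification:} 58J35, 62R30
\end{abstract}

\section{Introduction} \label{S:intro}

Linear statistical methods such as principal component analysis (PCA) can be applied to data on a Riemannian manifold $(M,g)$ once its points are represented in a Hilbert space. Hartmann, Li and Mio \cite{HLM} use the space $\vf_2(M)$ of square-integrable vector fields and the map
\begin{equation} \label{E:phi}
\Phi_t \colon M \to \vf_2(M), \qquad \Phi_t(y) = \nabla_x k_t(\cdot,y),
\end{equation}
where $k_t$ is the heat kernel. Their main theorem says that this representation is faithful: if $M$ is connected, complete and of bounded geometry, then $\Phi_t$ is an embedding for every $t>0$ \cite[Theorems 5.4 and A.7]{HLM}. Their proof also shows that $\Phi_t$ is proper. This paper derives both conclusions from the inequality
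\begin{equation} \label{E:intro}
\|\Phi_t(y)-\Phi_t(z)\| \geq c\,e^{-\Lambda t} \min\{d_g(y,z),1\},
\end{equation}
in which $c,\Lambda>0$ depend only on $M$.

The idea is to examine the linear functionals of $\Phi_t$. Integration by parts shows that pairing $\Phi_t(y)$ with a gradient field $\nabla h$ gives $-\Delta e^{t\Delta}h(y)$. If we could take $h=e^{-t\Delta}\psi$ for a test function $\psi$, then $-\Delta\psi$ would be a linear functional of $\Phi_t$. The backward heat flow does make sense on the part of $\psi$ with spectrum in $[0,\Lambda]$, and discarding the rest changes $\Delta\psi$ by $O(1/\Lambda)$ in the $C^1$ norm. It thus suffices to separate $y$ from $z$ by the Laplacian of a test function of controlled size. The square or the cube of a normal coordinate, suitably cut off, does this.

Heat kernel embeddings of closed manifolds go back to B\'erard, Besson and Gallot \cite{BBG}, whose argument uses eigenfunction expansions to separate points. Jones, Maggioni and Schul \cite{JMS} built local bi-Lipschitz charts from heat kernels and eigenfunctions. Portegies \cite{Por} obtained almost isometric embeddings of closed manifolds for small $t$, with uniform control of spectral truncations. For the map \eqref{E:phi}, the only earlier proof that we know is that of \cite{HLM}. It establishes injectivity through the semigroup and conservation of mass, and proves the immersion property separately for compact and non-compact manifolds, in each case testing against a cut-off coordinate function. Properness, the longest step, combines a Gaussian gradient estimate, volume comparison, upper and lower on-diagonal bounds, and the convexity of $t \mapsto k_t(y,y)$.

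The tools used here are classical. The duality between injectivity of a feature map and approximation by its linear functionals is familiar in kernel methods (cf.\,\cite{SS}). Spectral cut-off is a standard regularization of ill-posed problems such as the backward heat equation \cite{EHN}, and its error bound is the usual one for approximation by band-limited functions (cf.\,\cite{FFP}). Our contribution is the observation that, applied to Laplacians of test functions, these tools give the uniform estimate \eqref{E:intro}, which replaces all of the steps listed above. No result of \cite{HLM} is used.

\paragraph{Organization.} Section \ref{S:prelim} fixes notation and states the standard facts that we need. Section \ref{S:embed} proves the embedding theorem, and Section \ref{S:summary} discusses the argument.

\section{Preliminaries} \label{S:prelim}

Throughout, $(M,g)$ is a connected, complete Riemannian manifold without boundary, compact or not, of dimension $d \geq 1$. It has {\em bounded geometry}: the injectivity radius $inj(M)$ is positive, and the curvature tensor and each of its covariant derivatives are bounded. We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(M)$. The space $\vf_2(M)$ has the inner product $\innervf{v}{w}=\int_M g(v,w)\,dvol$ and norm $\|\cdot\|$. Set
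\[
\rho(y,z) \coloneqq \min\{d_g(y,z),1\}
\qquad \text{and} \qquad
\|f\|_{C^j} \coloneqq \max_{0 \leq i \leq j}\, \sup_M |\nabla^i f|.
\]
The metric $\rho$ is complete and induces the topology of $M$, and every smooth function $f$ satisfies
\begin{equation} \label{E:lip}
|f(y)-f(z)| \leq 2\|f\|_{C^1}\,\rho(y,z).
\end{equation}
We use the following facts.

\begin{enumerate}[label=\textup{(\roman*)}]
\item \label{F:normal} (normal coordinates \cite{Eic}, \cite[Appendix 1]{Shu}) There is $r_0 \in (0,inj(M))$ such that, in normal coordinates $\xi=(\xi_1,\ldots,\xi_d)$ on a ball $B(y,r_0)$, the coefficients $g_{ij}$, $g^{ij}$ and their partial derivatives of any given order are bounded, uniformly in $y$ and in the orthonormal frame at $y$. We call these coordinate systems {\em normal charts}.

\item \label{F:laplace} (the Laplacian \cite[Theorem 2.4]{Str}) The closure $L$ of $-\Delta=-\operatorname{div}\nabla$ on $C_c^\infty(M)$ is a non-negative self-adjoint operator on $L^2(M)$. Green's formula passes to the closure: if $u,h \in \dom L$, then $\nabla u, \nabla h \in \vf_2(M)$ and
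\begin{equation} \label{E:green}
\innervf{\nabla u}{\nabla h} = (u,Lh).
\end{equation}

\item \label{F:sobolev} (Sobolev inequality; cf.\,\cite[Section 3]{DMR}) Every $f \in \mathcal{D} \coloneqq \bigcap_{m \geq 1} \dom L^m$ is smooth. For integers $j,m \geq 0$ with $2m>j+d/2$, there is a constant $A_{j,m}>0$ such that
\begin{equation} \label{E:sobolev}
\|f\|_{C^j} \leq A_{j,m} \|(1+L)^m f\|_2, \qquad \forall f \in \mathcal{D}.
\end{equation}
This is the interior estimate for the elliptic operator $(1+L)^m$ in a normal chart, followed by the Euclidean Sobolev inequality on $\{|\xi|<r_0/2\}$. By \ref{F:normal}, the constants do not depend on the chart.

\item \label{F:heat} (the heat kernel \cite[Chapter 7]{Gri}) For all $s,t>0$, $y \in M$ and $f \in L^2(M)$, we have $k_t(\cdot,y) \in L^2(M)$,
\begin{equation} \label{E:heat}
(e^{-tL}f)(y) = (k_t(\cdot,y),f)
\qquad \text{and} \qquad
k_{t+s}(\cdot,y)=e^{-sL}k_t(\cdot,y).
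\end{equation}
By the Spectral Theorem, $e^{-tL}f$ and $k_t(\cdot,y)$ belong to $\mathcal{D}$.
\end{enumerate}

\section{The Gradient-Field Embedding} \label{S:embed}

Fix $t>0$. By analogy with PCA, we call
\[
S_w(y) \coloneqq \innervf{\Phi_t(y)}{w}
\]
the {\em score function} of a vector field $w \in \vf_2(M)$. Three lemmas precede the theorem. The first is the routine check that $\Phi_t$ is smooth, by the usual passage from weak to strong differentiability (cf.\,\cite[Chapter 7]{Gri}).

\begin{lemma} \label{L:smooth}
$\Phi_t$ is a smooth map into $\vf_2(M)$, and there is $C_t>0$ such that $\|\Phi_t(y)-\Phi_t(z)\| \leq C_t\,\rho(y,z)$, for all $y,z \in M$.
\end{lemma}

\begin{proof}
The operator $T=\nabla e^{-tL/2} \colon L^2(M) \to \vf_2(M)$ is bounded because, by \eqref{E:green}, $\|Tf\|^2=(f,Le^{-tL}f) \leq \|f\|_2^2/t$. By \eqref{E:heat}, $\Phi_t(y)=Tk_{t/2}(\cdot,y) \in \vf_2(M)$ and $S_w=e^{-tL/2}T^*w$. Since $(1+L)^m e^{-tL/2}$ is bounded for every $m$, \eqref{E:sobolev} gives constants $C_{j,t}$ with
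\begin{equation} \label{E:scores}
\|S_w\|_{C^j} \leq C_{j,t}\|w\|, \qquad j \geq 0.
\end{equation}
Applying \eqref{E:lip} to $S_w$ and taking the supremum over $\|w\| \leq 1$ proves the stated inequality.

In a normal chart, \eqref{E:scores} and the Riesz Representation Theorem give, for each multi-index $\alpha$, a map $F_\alpha$ into $\vf_2(M)$ such that $\innervf{F_\alpha(\xi)}{w}=\partial^\alpha S_w(\xi)$ for all $w$. Taylor's formula for $\partial^\alpha S_w$ has a remainder that is uniform over $\|w\| \leq 1$, again by \eqref{E:scores}. Hence,
\[
\Big\|F_\alpha(\xi+\eta)-F_\alpha(\xi)-\sum_{i=1}^d \eta_i F_{\alpha+e_i}(\xi)\Big\| = O(|\eta|^2).
\]
Thus each $F_\alpha$ is differentiable with partial derivatives $F_{\alpha+e_i}$, so $\Phi_t=F_0$ is smooth.
\end{proof}

Next, we approximate Laplacians of test functions by score functions. Since $2d>1+d/2$, we may use \eqref{E:sobolev} with $j=1$ and $m=d$. Write $A \coloneqq A_{1,d}$, and measure the size of $\psi \in C_c^\infty(M)$ by
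\[
N(\psi) \coloneqq \|(1+L)^{d+2}\psi\|_2 .
\]

\begin{lemma} \label{L:approx}
For any $\psi \in C_c^\infty(M)$ and $\Lambda>0$, there is $w \in \vf_2(M)$ such that
\[
\|w\| \leq e^{\Lambda t}N(\psi)
\qquad \text{and} \qquad
\|L\psi-S_w\|_{C^1} \leq \frac{A}{\Lambda}N(\psi).
\]
\end{lemma}

\begin{proof}
Let $P$ be the spectral projection of $L$ for the interval $[0,\Lambda]$. Set $h=e^{tL}P\psi \in \mathcal{D}$ and $w=\nabla h$. By \eqref{E:green},
\[
\|w\|^2=(h,Lh) \leq e^{2\Lambda t}(\psi,L\psi) \leq e^{2\Lambda t}N(\psi)^2.
\]
By \eqref{E:green} and \eqref{E:heat},
\[
S_w(y)=(k_t(\cdot,y),Lh)=(e^{-tL}Lh)(y)=(LP\psi)(y),
\]
for all $y \in M$. Since $\lambda \leq (1+\lambda)^2/\Lambda$ for $\lambda>\Lambda$, inequality \eqref{E:sobolev} yields
\[
\|L\psi-S_w\|_{C^1} \leq A\|(1+L)^d L(1-P)\psi\|_2 \leq \frac{A}{\Lambda}N(\psi). \qedhere
\]
\end{proof}

\begin{lemma} \label{L:test}
There is $B>0$, depending only on $M$, such that for any $y,z \in M$ some $\psi \in C_c^\infty(M)$ satisfies
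\[
N(\psi) \leq B
\qquad \text{and} \qquad
|L\psi(y)-L\psi(z)| \geq \rho(y,z).
\]
\end{lemma}

\begin{proof}
In a normal chart centered at $y$, we have $g^{11}(y)=1$ and
\[
\Delta(\xi_1^2)=2g^{11}+2\xi_1\Delta\xi_1,
\qquad
\Delta(\xi_1^3)=\xi_1 q, \quad \text{where } q \coloneqq 6g^{11}+3\xi_1\Delta\xi_1.
\]
Now $q(y)=6$ and, by \ref{F:normal}, the first derivatives of $q$ are uniformly bounded. So there is $r \in (0,r_0/2)$, the same for all normal charts, such that $q \geq 1$ on $B(y,r)$. Fix a function $\chi \in C_c^\infty(\real^d)$ that equals $1$ on $\{|\xi| \leq r\}$ and is supported in $\{|\xi|<2r\}$.

If $d_g(y,z) \geq r$, take $\psi=\xi_1^2\,\chi(2\xi)$, extended by zero. Then $\Delta\psi(y)=2$ and $\Delta\psi(z)=0$.

If $d_g(y,z)<r$, rotate the chart so that $\xi_1(z)=d_g(y,z)$ and take $\psi=\xi_1^3\,\chi(\xi)$, extended by zero. Then $\Delta\psi(y)=0$ and $\Delta\psi(z) \geq d_g(y,z)$.

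In coordinates, $\psi$ is one of two fixed functions. By \ref{F:normal}, the coefficients of $(1+L)^{d+2}$ and the volume density are uniformly bounded, and hence so is $N(\psi)$.
\end{proof}

\begin{theorem} \label{T:embed}
Let $(M,g)$ be a connected, complete Riemannian manifold of bounded geometry and dimension $d \geq 1$. There are constants $c,\Lambda>0$ such that, for all $t>0$ and $y,z \in M$,
\begin{equation} \label{E:bilip}
c\,e^{-\Lambda t}\rho(y,z) \leq \|\Phi_t(y)-\Phi_t(z)\| \leq C_t\,\rho(y,z).
\end{equation}
For every $t>0$, the map $\Phi_t \colon M \to \vf_2(M)$ is a proper smooth embedding.
\end{theorem}

\begin{proof}
Lemma \ref{L:smooth} gives smoothness and the upper bound. Set $\Lambda=4AB$. Given $y,z \in M$, choose $\psi$ by Lemma \ref{L:test} and then $w$ by Lemma \ref{L:approx}. Applying \eqref{E:lip} to $L\psi-S_w$, we obtain
\[
\begin{split}
\rho(y,z) \leq |L\psi(y)-L\psi(z)|
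&\leq |S_w(y)-S_w(z)|+\frac{2AB}{\Lambda}\rho(y,z) \\
&\leq Be^{\Lambda t}\|\Phi_t(y)-\Phi_t(z)\|+\frac{1}{2}\rho(y,z).
\end{split}
\]
This is the lower bound, with $c=1/(2B)$.

By \eqref{E:bilip}, $\Phi_t$ is injective and a homeomorphism onto its image. For a unit vector $v \in T_yM$, put $z=\exp_y(sv)$ in \eqref{E:bilip}, divide by $s$, and let $s \to 0^+$. This gives $\|d(\Phi_t)_y(v)\| \geq ce^{-\Lambda t}$, so $\Phi_t$ is an immersion and therefore an embedding. Finally, $(M,\rho)$ is complete, so by \eqref{E:bilip} the image $\Phi_t(M)$ is complete and thus closed in $\vf_2(M)$. A homeomorphism onto a closed subset is proper.
\end{proof}

\begin{example}
The form of the lower bound is dictated by the simplest manifolds. On the unit circle, the Fourier series of $k_t$ gives
\[
\|\Phi_t(y)-\Phi_t(z)\|^2=\frac{4}{\pi}\sum_{n=1}^\infty n^2e^{-2n^2t}\sin^2\frac{n(y-z)}{2},
\]
so exponential decay in $t$ is unavoidable. On $\real^d$, the norm $\|\Phi_t(y)\|$ does not depend on $y$, so $\rho$ cannot be replaced by $d_g$.
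\end{example}

\section{Summary and Discussion} \label{S:summary}

We have deduced the embedding theorem of \cite{HLM}, including properness, from the Spectral Theorem, the Sobolev inequality, and a computation with two polynomials. The behavior of $\Phi_t$ at infinity needs no separate study because the test functions of Lemma \ref{L:test} look the same around every point. The bottom of the spectrum needs none either. Although the gradient in \eqref{E:phi} annihilates constants and damps low frequencies, approximating $L\psi$ rather than $\psi$ means that we never divide by $L$.

The estimate \eqref{E:bilip} also says more than the embedding theorem does: at each scale, the representation underlying manifold PCA distorts truncated geodesic distances by a bounded factor. The constants depend on $M$ only through $d$, $r_0$ and the bounds in \ref{F:normal}, so they involve no volume, diameter or spectral gap. We have not tried to optimize them, or the number of curvature derivatives that they require.

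\end{document}
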